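\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\renewcommand{\hbar}{\overline{h}}
\newcommand{\gbar}{\overline{g}}
\newcommand{\KL}{\mathrm{KL}}

\title{Monotonicity of the EM algorithm for label distributions\\
by completing a square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expectation maximisation (EM) algorithm is a standard tool for estimating class prior
probabilities under label shift. Recently, Tasche extended it to general label spaces, linked it
to factorizable joint shift and proved, under three integrability conditions, that no step
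lowers the expected log-likelihood. We give a simpler proof of this theorem. Completing a square
shows that the ratio of the current to the next fitted feature density has mean at most one under
the target distribution. Monotonicity then follows from $\log t\le t-1$. The argument involves
no entropy on the label space or the joint space, and the three conditions can be dropped.
\end{abstract}

\section{Introduction}

Predictive models are often fitted to one population (the source) and applied to another (the
target) in which only features can be observed. The target label distribution must then be
inferred from an assumption on how the two populations differ. For label shift with finitely many
classes, Saerens et al.~\cite{Saerens} did so with an expectation maximisation (EM) algorithm.
Tasche~\cite{Tasche} carried the algorithm over to arbitrary measurable label spaces and
connected it with the factorizable joint shift (FJS) of He et al.~\cite{He}. His main result
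(Theorem~3.8 of~\cite{Tasche}) identifies the distributions which the algorithm generates and
shows that the expected log-likelihood of the fitted feature densities $h_0,h_1,\ldots$ is
non-decreasing.

The iteration has a long history in deconvolution (Richardson~\cite{Richardson},
Lucy~\cite{Lucy}) and portfolio selection (Cover~\cite{Cover}); see Vardi and
Lee~\cite{VardiLee} for an overview. The proofs of its monotonicity known to us all bring the
logarithm onto the label space or the joint space. This is true of the original argument of
Dempster et al.~\cite{DLR}, which Tasche's proof resembles. It is also true of alternating
minimisation (Csisz\'ar and Tusn\'ady~\cite{CT}; Chae et al.~\cite{Chae}, Theorem~3.1) and of the
direct use of Jensen's inequality (Cover~\cite{Cover}; Daudel et al.~\cite{Daudel}, Theorem~1).
The contributions of this paper are as follows:
\begin{itemize}
\item Showing, by completing one square, that $h_n/h_{n+1}$ has mean at most $1$ under the
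target feature distribution (inequality~\eqref{eq:ratio} below).
\item Deriving from this a self-contained proof of all parts of Tasche's theorem, without its
integrability conditions (Theorem~\ref{th:main} below).
\end{itemize}

Two ideas have precedents. Bell and Cover~\cite{BellCover} compared the log-optimal portfolio
with its competitors through expected ratios. Closest to our calculation is the work of Douc et
al.~\cite{Douc}, who used convexity to show that a multiplicative update of mixture weights
reduces an importance sampling variance. Remark~\ref{rm:Douc} explains the connection. We are not
aware of an earlier proof of EM monotonicity along these lines.

Section~\ref{se:shift} fixes the setting. The theorem and its proof are in
Section~\ref{se:mono}, followed by a comparison with earlier proofs in Section~\ref{se:compare}
and a summary in Section~\ref{se:conclusions}. Appendix~\ref{se:proofs} contains two routine
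verifications.

\section{Distribution shift with product densities}
\label{se:shift}

\subsection{Setting}
\label{se:setting}

We adopt the setting and notation of Tasche~\cite{Tasche}.
\begin{itemize}
\item The feature space $(\Omega_X,\mathcal H)$ and the label space $(\Omega_Y,\mathcal G)$ are
arbitrary measurable spaces. $X$ and $Y$ are the coordinate projections on
$(\Omega,\mathcal F)=(\Omega_X\times\Omega_Y,\mathcal H\otimes\mathcal G)$.
\item The source distribution $P$ is any probability measure on $(\Omega,\mathcal F)$. Regular
conditional distributions need not exist.
\item The marginals of a measure $Q$ on $(\Omega,\mathcal F)$ are written $Q_X$ and $Q_Y$.
Relations between random variables hold $P$-almost surely.
\end{itemize}
We take conditional expectations of non-negative random variables only. These always exist, with
values in $[0,\infty]$, and are additive and monotone. If $S,T\ge0$ and $S$ is measurable with
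respect to a $\sigma$-algebra $\mathcal C\subset\mathcal F$, then
\begin{equation}\label{eq:tower}
E_P[S\,T\,|\,\mathcal C]=S\,E_P[T\,|\,\mathcal C]
\qquad\text{and}\qquad
E_P[S\,T]=E_P\bigl[S\,E_P[T\,|\,\mathcal C]\bigr].
\end{equation}
Choosing for $S$ the indicator of $\{E_P[T\,|\,\mathcal C]=0\}$ shows that
\begin{equation}\label{eq:positive}
T>0\quad\Rightarrow\quad E_P[T\,|\,\mathcal C]>0.
\end{equation}

\subsection{Marginal densities under FJS}

\begin{definition}
A probability measure $Q$ on $(\Omega,\mathcal F)$ is related to $P$ through
\begin{itemize}
\item[(i)] \emph{FJS} if $\frac{dQ}{dP}=\hbar(X)\,\gbar(Y)$ for measurable functions
$\hbar:\Omega_X\to[0,\infty)$ and $\gbar:\Omega_Y\to[0,\infty)$;
\item[(ii)] \emph{label shift} if $P[X\in H\,|\,Y=\cdot]$ and $Q[X\in H\,|\,Y=\cdot]$ have a
common version for every $H\in\mathcal H$.
\end{itemize}
\end{definition}

\begin{lemma}\label{le:marginals}
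Let $\hbar:\Omega_X\to[0,\infty)$ and $\gbar:\Omega_Y\to[0,\infty)$ be measurable, and let $Q$ be
the measure with $P$-density $\hbar(X)\,\gbar(Y)$. Then
\begin{equation}\label{eq:marginals}
\frac{dQ_X}{dP_X}=\hbar\,E_P[\gbar(Y)\,|\,X=\cdot]
\qquad\text{and}\qquad
\frac{dQ_Y}{dP_Y}=\gbar\,E_P[\hbar(X)\,|\,Y=\cdot].
\end{equation}
If $\hbar=1$ and $E_P[\gbar(Y)]=1$, then $Q$ is related to $P$ through label shift.
\end{lemma}

The lemma is a rewriting of \eqref{eq:tower}; see Appendix~\ref{se:proofs}. Formula
\eqref{eq:marginals} is Tasche's characterisation of FJS (Theorem~3.5 of~\cite{Tasche}). Indeed,
densities are almost surely unique, so the marginal densities of any FJS satisfy
\eqref{eq:marginals}. Conversely, if the right-hand sides are prescribed probability densities,
then $Q$ has the prescribed marginals and hence total mass $1$.

\section{The EM algorithm for general label spaces}
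\label{se:EM}

\subsection{Proving monotonicity}
\label{se:mono}

Let the target feature distribution be given by its density $h$ with respect to $P_X$. Starting
from a label density $g_0$, the EM algorithm computes for $n=0,1,\ldots$
\begin{subequations}
\begin{align}
h_n(X)&=E_P[g_n(Y)\,|\,\sigma(X)],\label{eq:hn}\\
g_{n+1}(Y)&=g_n(Y)\,E_P\Bigl[\frac{h(X)}{h_n(X)}\,\Big|\,\sigma(Y)\Bigr].\label{eq:gn}
\end{align}
\end{subequations}

\begin{theorem}\label{th:main}
In the setting of Section~\ref{se:setting}, let $h>0$ and $g_0>0$ be probability densities with
respect to $P_X$ and $P_Y$ respectively. Then the iteration \eqref{eq:hn} and \eqref{eq:gn} has
the following properties for every $n\ge0$:
\begin{itemize}
\item[(i)] $g_n(Y)$ and $h_n(X)$ are positive and finite probability densities under $P$.
\item[(ii)] $f_n=h(X)\,g_n(Y)/h_n(X)$ is a probability density under $P$.
\item[(iii)] The measure $Q^{(n)}$ with $P$-density $g_n(Y)$ is related to $P$ through label
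shift, and the measure $R^{(n)}$ with $P$-density $f_n$ is related to $P$ through FJS. Their
marginal densities are
\[
\frac{dQ^{(n)}_X}{dP_X}=h_n,\qquad \frac{dQ^{(n)}_Y}{dP_Y}=g_n,\qquad
\frac{dR^{(n)}_X}{dP_X}=h,\qquad \frac{dR^{(n)}_Y}{dP_Y}=g_{n+1}.
\]
\item[(iv)] It holds that
\begin{equation}\label{eq:ratio}
E_P\Bigl[h(X)\,\frac{h_n(X)}{h_{n+1}(X)}\Bigr]\ \le\ 1.
\end{equation}
Consequently, whenever both sides are defined in $[-\infty,\infty]$,
\begin{equation}\label{eq:ascent}
E_P[h(X)\log h_n(X)]\ \le\ E_P[h(X)\log h_{n+1}(X)].
\end{equation}
\end{itemize}
\end{theorem}

Theorem~3.8 of Tasche~\cite{Tasche} consists of (i)--(iii) and \eqref{eq:ascent}, the latter
under the conditions that for all $n\ge0$ and $k\in\{n,n+1\}$
\begin{equation}\label{eq:old}
E_P\bigl[h(X)\lvert\log h_n(X)\rvert\bigr]<\infty,\quad
E_P\bigl[f_n\lvert\log g_k(Y)\rvert\bigr]<\infty,\quad
E_P\bigl[h(X)\lvert\log h(X)\rvert\bigr]<\infty.
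\end{equation}
The first of these already ensures that both sides of \eqref{eq:ascent} are defined.

\begin{proof}[Proof of Theorem~\ref{th:main}]
We omit the arguments $X$ and $Y$ and write
\[
r=\frac{h}{h_n},\qquad u=E_P[r\,|\,\sigma(Y)],\qquad\text{so that}\quad g_{n+1}=g_n\,u.
\]

\textbf{ad (i)--(iii).} Suppose that $g_n$ is a positive probability density, as is true for
$n=0$. Lemma~\ref{le:marginals} with the factors $1$ and $g_n$ gives the claims on $Q^{(n)}$.
In particular, $h_n$ is a probability density and hence finite. It is positive by
\eqref{eq:positive}. The lemma with the factors $r$ and $g_n$ shows that $R^{(n)}$ has the
marginal densities $r\,h_n=h$ and $g_n\,u=g_{n+1}$. Since $h$ integrates to $1$, so do
$f_n=r\,g_n$ and $g_{n+1}$. Finally, $g_{n+1}>0$ by \eqref{eq:positive}, which completes the
induction.

\textbf{ad (iv).} Put $t=h_n/h_{n+1}$. By (i), $t$ and $u$ are positive and finite, and
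$(t\,u-1)^2\ge0$ gives
\[
2\,t\ \le\ t^2u+1/u.
\]
Multiply by $g_n$ and condition on $\sigma(X)$. As $t$ is a function of $X$, this yields
\begin{equation}\label{eq:square}
2\,t\,h_n\ \le\ t^2h_{n+1}+E_P[g_n/u\,|\,\sigma(X)]\ =\ t\,h_n+E_P[g_n/u\,|\,\sigma(X)].
\end{equation}
Subtract the finite term $t\,h_n$, multiply by $r$ and take expectations. As $r$ is a function of
$X$ and $g_n/u$ is a function of $Y$, \eqref{eq:tower} gives
\begin{equation}\label{eq:cancel}
E_P[h\,t]\ \le\ E_P[r\,g_n/u]\ =\ E_P[u\,g_n/u]\ =\ 1.
\end{equation}
This is \eqref{eq:ratio}. From $\log t\le t-1$ we get
\begin{equation}\label{eq:tangent}
h\log h_n+(h-h\,t)\ \le\ h\log h_{n+1}.
\end{equation}
By \eqref{eq:cancel}, the term $h-h\,t$ is integrable with non-negative mean. Taking expectations
proves \eqref{eq:ascent}.
\end{proof}

The Kullback-Leibler divergence $\KL_{P_X}(h\parallel h_n)=\int h\log(h/h_n)\,dP_X$ is always
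defined in $[0,\infty]$, because the integrand is at least $h-h_n$. In these terms, monotonicity
(Corollary~3.10 of Tasche~\cite{Tasche}) holds with no proviso.

\begin{corollary}\label{co:KL}
In the setting of Theorem~\ref{th:main}, for all $n\ge0$
\[
\KL_{P_X}(h\parallel h_{n+1})\ \le\ \KL_{P_X}(h\parallel h_n).
\]
If the right-hand side is finite, then equality holds if and only if $g_{n+1}(Y)=g_n(Y)$.
\end{corollary}

The proof is given in Appendix~\ref{se:proofs}. When $X$ has a positive conditional density given
$Y$, the corollary is a special case of Theorem~1 of Daudel et al.~\cite{Daudel}.

\subsection{Comparing with earlier proofs}
\label{se:compare}

Statements (i)--(iii) are bookkeeping, and our treatment of them differs from Tasche's only in
arrangement. The simplification concerns \eqref{eq:ascent}.

Tasche~\cite{Tasche} proves one entropy inequality for the label densities $g_n,g_{n+1}$ and
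another for the joint densities $f_n,f_{n+1}$. He then writes the log-likelihood as a difference
of a label term and a joint term and combines the two inequalities. The conditions
\eqref{eq:old} keep these terms finite.

The shortest earlier proof known to us is that of Cover~\cite{Cover}. In the present setting, with
$R=R^{(n)}$, it reads
\begin{equation}\label{eq:Cover}
E_P\Bigl[h\log\frac{h_{n+1}}{h_n}\Bigr]
=E_R\bigl[\log E_R[u\,|\,\sigma(X)]\bigr]
\ge E_R[\log u]=\KL_{P_Y}(g_{n+1}\parallel g_n)\ge0.
\end{equation}
To justify this chain, one needs
\begin{itemize}
\item[1)] the auxiliary measure $R$, its two marginals and the generalized Bayes formula for
conditioning under $R$;
\item[2)] a check that $E_R[\log u]$ is defined, since $\log u$ may take both signs and need not
be integrable;
\item[3)] the conditional Jensen inequality, in a form which covers such variables;
\item[4)] the non-negativity of the Kullback-Leibler divergence.
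\end{itemize}
Item 4) corresponds to our use of $\log t\le t-1$. Items 1) to 3) are replaced by
$(t\,u-1)^2\ge0$ and \eqref{eq:tower}. All expectations are taken under $P$, and all integrands
before \eqref{eq:tangent} are non-negative, so their existence is never in question.

The two routes have different by-products. Chain \eqref{eq:Cover} bounds the gain in
log-likelihood from below by $\KL_{P_Y}(g_{n+1}\parallel g_n)$ (see also Haltmeier et
al.~\cite{Haltmeier}, Lemma~3.1). That bound is not part of Tasche's theorem, and our proof does
not give it. Our proof gives \eqref{eq:ratio} instead: under the target feature distribution,
even the harmonic mean of $h_{n+1}/h_n$ is at least $1$, whereas \eqref{eq:ascent} says this only
of the geometric mean.

\begin{remark}\label{rm:Douc}
Step \eqref{eq:square} is the usual proof of the Cauchy-Schwarz inequality
\[
E_P[g_n\,|\,\sigma(X)]^2\ \le\ E_P[g_n\,u\,|\,\sigma(X)]\;E_P[g_n/u\,|\,\sigma(X)],
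\]
which expresses the convexity of $x\mapsto1/x$. For finite mixtures and a fixed measure $\nu$,
Douc et al.~\cite{Douc} reduce a variance of the form $\int h_n^{-1}\,d\nu$ by a multiplicative
update which differs from \eqref{eq:gn}. However, if $\nu$ is chosen afresh in each step as
$d\nu=h\,h_n\,dP_X$, then their update becomes \eqref{eq:gn} and their variance reduction becomes
\eqref{eq:ratio}. For finite mixtures, \eqref{eq:ratio} is thus implicit in their work.
\end{remark}

\begin{remark}
Inequality \eqref{eq:ratio} is sharp even away from fixed points. If $\Omega_X=\Omega_Y$,
$\mathcal H=\mathcal G$ and $X=Y$ under $P$, then $h_0=g_0$ and $h_1=h$. Hence equality holds in
\eqref{eq:ratio} for $n=0$ and every choice of $g_0$.
\end{remark}

The conditions \eqref{eq:old} can fail in simple models.

\begin{example}
As in Example~3.16 of Tasche~\cite{Tasche}, let $X$ take two values and let $Y$ be standard normal
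under $P$. Start the algorithm from the standard Cauchy distribution, so that
\[
\log g_0(y)=y^2/2-\log(1+y^2)+\text{const}.
\]
The Cauchy distribution has no second moment, hence $E_P[g_0\lvert\log g_0\rvert]=\infty$. Since
$h/h_0$ takes at most two values, both positive, $E_P[f_0\lvert\log g_0\rvert]=\infty$ as well,
and \eqref{eq:old} fails. But both sides of \eqref{eq:ascent} are finite sums, so
Theorem~\ref{th:main} applies.
\end{example}

\section{Concluding remarks}
\label{se:conclusions}

We have reduced the monotonicity of the EM algorithm for label distributions to the ratio
inequality \eqref{eq:ratio}, which follows from one square and the basic rules for conditional
expectations. This proves Theorem~3.8 of Tasche~\cite{Tasche} for arbitrary feature and label
spaces and removes its integrability conditions. Like that theorem, our result makes no claim on
the convergence of the label densities $g_n$. Whether \eqref{eq:ratio} also simplifies convergence
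proofs is left for further study.

\appendix

\section{Proofs}
\label{se:proofs}

\begin{proof}[Proof of Lemma~\ref{le:marginals}]
For $H\in\mathcal H$, \eqref{eq:tower} gives
\[
Q[X\in H]=E_P[\mathbf 1_H(X)\,\hbar(X)\,\gbar(Y)]
=E_P\bigl[\mathbf 1_H(X)\,\hbar(X)\,E_P[\gbar(Y)\,|\,\sigma(X)]\bigr].
\]
This is the first formula in \eqref{eq:marginals}, and the second follows by symmetry. Now let
$\hbar=1$ and $E_P[\gbar(Y)]=1$, and let $\gamma_H:\Omega_Y\to[0,1]$ be a version of
$P[X\in H\,|\,Y=\cdot]$. For $G\in\mathcal G$, \eqref{eq:tower} gives
\[
Q[X\in H,\,Y\in G]=E_P[\gbar(Y)\,\mathbf 1_G(Y)\,\gamma_H(Y)]
=E_Q[\mathbf 1_G(Y)\,\gamma_H(Y)].
\]
Hence $\gamma_H$ is also a version of $Q[X\in H\,|\,Y=\cdot]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:KL}]
Subtracting both sides of \eqref{eq:tangent} from $h\log h$ gives
\[
h\log(h/h_{n+1})\ \le\ h\log(h/h_n)-(h-h\,t).
\]
The inequality follows by taking expectations and using \eqref{eq:cancel}.

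If $g_{n+1}=g_n$, equality is obvious. Conversely, suppose that the two divergences are finite and
equal. Then $E_P[h\log t]=0$, so that $E_P[h\,(t-1-\log t)]\le0$ by \eqref{eq:cancel}. This forces
$t=1$, i.e.\ $h_{n+1}=h_n$. Therefore $E_P[r\,g_n\,u]=E_P[r\,h_{n+1}]=1$. We also have
$E_P[r\,g_n]=1$ by Theorem~\ref{th:main}~(ii) and $E_P[r\,g_n/u]=1$ by \eqref{eq:cancel}. It
follows that
\[
E_P\bigl[r\,g_n\,(u-1)^2/u\bigr]=1-2+1=0.
\]
Hence $u=1$ and $g_{n+1}=g_n$.
\end{proof}

\end{document}
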